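\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,bm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}

\newcommand{\bX}{{\bm X}}
\newcommand{\bY}{{\bm Y}}
\newcommand{\bG}{{\bm G}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bg}{{\bm g}}
\newcommand{\be}{{\bm e}}
\newcommand{\bka}{{\bm \kappa}}
\newcommand{\bone}{{\bm 1}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\setU}{\mathcal{U}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\setB}{\mathcal{B}}
\newcommand{\setV}{\mathcal{V}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\fro}{\mathrm{F}}

\title{Error Bounds for Extreme Point Pursuit:\\ Short Proofs and Dimension-Free Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In their study of extreme point pursuit, Liu, Liu, Ma, Shao and So proved error bounds for partial permutation matrices, size-constrained assignment matrices and non-negative semi-orthogonal matrices. Each bound is first established locally, through singular value perturbation in the first two cases, and is then made global at a cost that grows with the problem size. This paper gives direct and elementary proofs. The first two bounds follow together from one rounding rule and a chain of three inequalities, with constant $\sqrt{2}$. The third follows from a short argument about partitions of the rows, with constant $\sqrt{5}$. The hypotheses are unchanged, and the constants are smaller than the original ones in every dimension.
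\end{abstract}

\section{Introduction}

Extreme point pursuit (EXPP) \cite{part1,part2} turns an optimization problem over a constant modulus set into a penalized problem over a convex set. The two problems can be shown to be equivalent by means of an error bound, that is, an inequality by which the penalty controls the distance to the original set. The main theoretical results of Liu {\em et al.} \cite{part2} are three such bounds. They concern partial permutation matrices (PPMs), size-constrained assignment matrices (SAMs) and non-negative semi-orthogonal matrices (NSOMs), which arise in graph matching, clustering and non-negative matrix factorization, respectively.

The proofs in \cite{part2}, which are the only ones we know of, adopt a scheme from earlier work on NSOMs \cite{jiang,chen}. One rounds the given matrix by a rule that may return an infeasible point. One then finds a threshold on the penalty below which the point is feasible, and uses a diameter estimate above that threshold. Finding the threshold is the laborious part. For SAMs, it involves the Weyl and von Neumann inequalities and a series of estimates on fourth powers of singular values.

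We will instead round in such a way that the result is always feasible. No threshold is then needed, and the singular values and the diameter estimate disappear with it. The saving is greatest for PPMs and SAMs, where two separate spectral arguments give way to a single entrywise one. For NSOMs the original proof is already elementary, and the saving is more modest. Our proofs invoke no result from \cite{part1,part2} or elsewhere.

Section~\ref{sect:recap} recalls the statements to be proved. Section~\ref{sect:eb} proves them in a stronger form, and Section~\ref{sect:con} concludes. The Appendix examines the best possible constants and identifies the ingredients taken from earlier work.

\section{A Recap of the Known Bounds}
\label{sect:recap}

Let $n \geq r$. The $j$th column and the $i$th row of $\bX \in \Rbb^{n \times r}$ are written as $\bx_j$ and $\bar{\bx}_i$. We put $\langle \bX, \bY \rangle = \sum_{i,j} x_{ij} y_{ij}$ and $\| \bX \|_{\ell_1} = \sum_{i,j} |x_{ij}|$, and $\dist$ denotes distance in the Frobenius norm.

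\begin{enumerate}
\item {\em SAMs and PPMs:}
Let $\bka$ be a vector of $r$ positive integers with $m := \bone^\top \bka \leq n$. The SAM set and its relaxation are
\begin{align*}
\setU^{n,r}_\bka & = \{ \bX \in \{0,1\}^{n \times r} \mid \bX^\top \bone = \bka, \ \bX \bone \leq \bone \}, \\
\tilde{\setU}^{n,r}_\bka & = \{ \bX \in [0,1]^{n \times r} \mid \bX^\top \bone = \bka \}.
\end{align*}
PPMs are the case $\bka = \bone$. For $\bX \in \tilde{\setU}^{n,r}_\bka$, the penalty is
\begin{equation} \label{eq:q}
q(\bX) := \| \bX^\top \bX - \Diag(\bka) \|_{\ell_1} = m + \| \bX \bone \|_2^2 - 2 \| \bX \|_\fro^2.
\end{equation}
The equality holds because the off-diagonal entries of $\bX^\top \bX - \Diag(\bka)$ are non-negative with sum $\| \bX \bone \|_2^2 - \| \bX \|_\fro^2$, while the diagonal entries are non-positive with sum $\| \bX \|_\fro^2 - m$. Theorems 1 and 2 of \cite{part2} state that $\dist(\bX, \setU^{n,r}_\bka) \leq \nu \, q(\bX)$ on $\tilde{\setU}^{n,r}_\bka$, where
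\[
\nu = 11 \sqrt{r} \quad \text{for PPMs}, \qquad
\nu = 3 \sqrt{m} \sum_{j=1}^r (1 + 2\kappa_j)(1 + \sqrt{\kappa_j}) \quad \text{for SAMs}.
\]

\item {\em NSOMs:}
The NSOM set and its relaxation are
\[
\setS^{n,r}_+ = \{ \bX \in \Rbb_+^{n \times r} \mid \bX^\top \bX = {\bm I} \}, \qquad
\tilde{\setB}^{n \times r}_+ = \{ \bX \in \Rbb_+^{n \times r} \mid \| \bx_j \|_2 \leq 1 \ \forall j \}.
\]
With $\rho(\bx) = \| \bx \|_1 - \| \bx \|_\infty$, the penalties are
\[
\psi_p(\bX) = \bigg[ \sum_{j=1}^r (1 - \| \bx_j \|_2)^p + \sum_{i=1}^n \rho(\bar{\bx}_i)^p \bigg]^{1/p}, \qquad p \in \{1,2\}.
\]
Theorem 5 of \cite{part2} states that $\dist(\bX, \setS^{n,r}_+) \leq \nu \, \psi_2(\bX) \leq \nu \, \psi_1(\bX)$ on $\tilde{\setB}^{n \times r}_+$, where $\nu = \max\{ \sqrt{6}, 2\sqrt{r} \}$.
\end{enumerate}

\section{Direct Error Bound Analysis}
\label{sect:eb}

The first subsection introduces the rounding rule through an example, and the second applies it to PPMs and SAMs. NSOMs are treated in the third subsection, and consequences are collected in the fourth.

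\subsection{Example: Two Columns Competing for a Row}

Let $\bka = (1,1)$, and consider
\[
\bX = \begin{bmatrix} 0.6 & 0.9 \\ 0.4 & 0 \\ 0 & 0.1 \end{bmatrix},
\qquad
\bG = \begin{bmatrix} 0 & 0.3 \\ 0.4 & 0 \\ 0 & 0.1 \end{bmatrix}.
\]
If each column of $\bX$ selects its largest entry, as in \cite{part2}, then both columns take the first row and the result is not a PPM. The matrix $\bG$ records the {\em margin} of each entry of $\bX$: the amount, if any, by which the entry exceeds all the others in its row combined. Selecting the largest margins gives the PPM $[\, \be_2, \be_1 \,]$. In general a row has at most one positive margin, so columns that select positive margins never collide. Margins also suit the penalty, since \eqref{eq:q} can be rearranged as
\begin{equation} \label{eq:margin}
m - q(\bX) = \sum_{i,j} x_{ij} \Big( x_{ij} - \sum_{k \neq j} x_{ik} \Big).
\end{equation}

\subsection{A Short Proof for PPMs and SAMs}

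The following result contains Theorems 1 and 2 of \cite{part2}.

\begin{Theorem} \label{thm:sam}
{\bf (dimension-free error bound for PPMs and SAMs)}
For every $\bX \in \tilde{\setU}^{n,r}_\bka$,
\[
\dist(\bX, \setU^{n,r}_\bka) \leq \sqrt{2} \, \| \bX^\top \bX - \Diag(\bka) \|_{\ell_1} = \sqrt{2} \, q(\bX).
\]
\end{Theorem}

{\em Proof of Theorem~\ref{thm:sam}:} \
Define $\bG$ by
\[
g_{ij} = \max\Big\{ 0, \ x_{ij} - \sum_{k \neq j} x_{ik} \Big\}.
\]
Then ${\bm 0} \leq \bG \leq \bX$. Each row of $\bG$ has at most one positive entry, since $g_{ij} > 0$ makes $x_{ij}$ the unique largest entry of its row.

In each column $j$ of $\bG$, select the $\kappa_j$ largest positive entries, or all the positive entries if there are fewer; ties are broken arbitrarily. The selected positions lie in distinct rows. As $m \leq n$, we can bring every column $j$ up to $\kappa_j$ selected positions by handing out unused rows, each at most once. The indicator matrix $\bY$ of all the selected positions belongs to $\setU^{n,r}_\bka$, and
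\begin{equation} \label{eq:chain}
m - q(\bX) \ \leq \ \langle \bG, \bX \rangle \ \leq \ \langle \bG, \bY \rangle \ \leq \ \langle \bX, \bY \rangle.
\end{equation}
The first inequality follows from \eqref{eq:margin}, and the third from $\bG \leq \bX$. The second holds because $\bx_j$ and $\by_j$ have the same sum and $\by_j$ sits on the largest entries of $\bg_j$. Explicitly, if $\theta_j$ is the $\kappa_j$th largest entry of $\bg_j$, then $y_{ij} = 1$ when $g_{ij} > \theta_j$ and $y_{ij} = 0$ when $g_{ij} < \theta_j$, so that
\[
\bg_j^\top (\by_j - \bx_j) = \sum_{i=1}^n (g_{ij} - \theta_j)(y_{ij} - x_{ij}) \geq 0.
\]

Put $d = m - \langle \bX, \bY \rangle$, which is at most $q(\bX)$ by \eqref{eq:chain}. The entries of $\bY - \bX$ at the selected positions are non-negative and sum to $d$. The other entries are non-positive and sum to $-d$. Hence $\| \bX - \bY \|_\fro^2 \leq d^2 + d^2 \leq 2 \, q(\bX)^2$.
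\hfill $\blacksquare$
\medskip

The last step also gives $\| \bX - \bY \|_{\ell_1} = 2d \leq 2 \, q(\bX)$. Thus the penalty controls even the $\ell_1$ distance to the SAM set with an absolute constant.

\subsection{A Short Proof for NSOMs}

The columns of an NSOM have disjoint, non-empty supports. Rounding to an NSOM therefore amounts to dividing the rows among the columns so that no column is left out. We give each row to the column in which it is largest, as in \cite{jiang}, and then supply one row to each column that received none. The outcome contains Theorem 5 of \cite{part2}.

\begin{Theorem} \label{thm:nsom}
{\bf (dimension-free error bound for NSOMs)}
For every $\bX \in \tilde{\setB}^{n \times r}_+$,
\[
\dist(\bX, \setS^{n,r}_+) \leq \sqrt{5} \, \psi_2(\bX) \leq \sqrt{5} \, \psi_1(\bX).
\]
\end{Theorem}

{\em Proof of Theorem~\ref{thm:nsom}:} \
Partition the row indices into possibly empty parts $I_1, \ldots, I_r$ so that $x_{ij}$ is a largest entry of row $i$ whenever $i \in I_j$. Let $b_j$ and $t_j$ be the $\ell_2$ norms of $\bx_j$ on and off $I_j$. Since $\rho(\bar{\bx}_i)$ is the sum of row $i$ with one largest entry left out, we have $\sum_j t_j^2 \leq \sum_i \rho(\bar{\bx}_i)^2$. Also $0 \leq 1 - b_j \leq (1 - \| \bx_j \|_2) + t_j$, and squaring and summing gives
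\[
D := \sum_{j=1}^r (1 - b_j)^2 \leq 2 \, \psi_2(\bX)^2.
\]
An empty part has $b_j = 0$, so the number $k$ of empty parts is at most $D$.

As long as some part is empty, another part $I_j$ has at least two indices, because $n \geq r$. Move an index $i \in I_j$ with the smallest $x_{ij}$ to the empty part. At least half of the squared norm of $\bx_j$ on $I_j$ remains, so this norm, which is at most $1$, drops by at most $1 - 1/\sqrt{2} < 1/2$. After $k$ moves no part is empty. Let $\by_j$ be the normalized restriction of $\bx_j$ to the final $j$th part; if the restriction is zero, take $\by_j = \be_i$ for any $i$ in that part. Then $\bY \in \setS^{n,r}_+$ and $\langle \bX, \bY \rangle \geq \sum_j b_j - k/2$. Consequently,
\begin{equation} \label{eq:nsom}
\| \bX - \bY \|_\fro^2 \leq \sum_{j=1}^r ( t_j^2 + b_j^2 + 1 - 2 b_j ) + k = \sum_{j=1}^r t_j^2 + D + k \leq 5 \, \psi_2(\bX)^2.
\end{equation}
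Finally, $\psi_2 \leq \psi_1$ because the $\ell_2$ norm is at most the $\ell_1$ norm.
\hfill $\blacksquare$

\subsection{Consequences and Further Remarks}

The new constants pass directly to the EXPP formulations of \cite{part2}.

\begin{Corollary} \label{cor:pen}
Let $(\setV, \setX, h, \nu)$ be either $(\setU^{n,r}_\bka, \tilde{\setU}^{n,r}_\bka, q, \sqrt{2})$ or $(\setS^{n,r}_+, \tilde{\setB}^{n \times r}_+, h_+, \sqrt{5})$, where $h_+(\bX) = r - \| \bX \|_\fro^2 + \sum_i \rho(\bar{\bx}_i)$. If $f$ is $K$-Lipschitz continuous on $\setX$ and $\lambda > \nu K$, then the minimizers of $f + \lambda h$ over $\setX$ are exactly the minimizers of $f$ over $\setV$.
\end{Corollary}

{\em Proof of Corollary~\ref{cor:pen}:} \
We use the standard exact penalty argument \cite[Proposition 2.4.3]{clarke}. In both cases $h$ vanishes on $\setV$ and $\dist(\cdot, \setV) \leq \nu h$ on $\setX$; for NSOMs, note that $\psi_1 \leq h_+$. If $\bX \in \setX \setminus \setV$ and $\bY$ is a nearest point of $\setV$, then
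$f(\bX) + \lambda h(\bX) \geq f(\bY) + (\lambda/\nu - K) \| \bX - \bY \|_\fro > f(\bY)$.
\hfill $\blacksquare$
\medskip

The signed variant in \cite[Corollary 1]{part2} also holds with constant $\sqrt{5}$. In that variant $\bX$ is any real matrix with $\| \bx_j \|_2 \leq 1$ for all $j$, and the target set consists of the matrices with unit-norm columns and at most one non-zero entry per row. Since $\psi_p$ depends only on the magnitudes of the entries, it suffices to apply Theorem~\ref{thm:nsom} to $(|x_{ij}|)$ and then to negate $y_{ij}$ wherever $x_{ij} < 0$.

\section{Conclusion}
\label{sect:con}

All three error bounds of \cite{part2} can be proved by constructing a feasible point and estimating its distance directly. For PPMs and SAMs, rounding by margins reduces the argument to the chain \eqref{eq:chain}. Because no diameter estimate is used, exact penalization holds as soon as the penalty parameter exceeds an absolute multiple of the Lipschitz constant.

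\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand\thesubsection{\Alph{subsection}}

\subsection{The Best Constants}

This subsection is not needed for the results above.

{\em PPMs and SAMs:} \
The constant $\sqrt{2}$ in Theorem~\ref{thm:sam} is optimal whenever $m < n$. Take any SAM, lower one of its ones to $1/2$, and put the other $1/2$ in an unused row of the same column. The resulting $\bX$ has $q(\bX) = 1/2$. It differs from every binary matrix by $1/2$ in two positions, so $\dist(\bX, \setU^{n,r}_\bka) \geq 1/\sqrt{2} = \sqrt{2} \, q(\bX)$.

{\em NSOMs:} \
The constant $\sqrt{5}$ was chosen to keep the proof short. The best constant for $\psi_2$ that is valid for all $n$ and $r$ is $\sqrt{\gamma} \approx 1.936$, where
\[
\gamma = \max_{0 \leq a \leq 1} \frac{3 - \sqrt{2} + a^2}{(1-a)^2 + a^2},
\]
and the same $\bY$ achieves it. Taking $a = 1/2$ shows that $\gamma > 3$. Put $\varepsilon_j = (1 - \| \bx_j \|_2)^2 + t_j^2$, so that $\sum_j \varepsilon_j \leq \psi_2(\bX)^2$. If we keep the loss $1 - 1/\sqrt{2}$ per move, then \eqref{eq:nsom} becomes
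\[
\| \bX - \bY \|_\fro^2 \leq \sum_{j=1}^r \big[ t_j^2 + (1 - b_j)^2 \big] + (2 - \sqrt{2}) k.
\]
Charge $2 - \sqrt{2}$ to each column whose part was initially empty. Such a column has $b_j = 0$ and $t_j = \| \bx_j \|_2$, and so contributes $3 - \sqrt{2} + t_j^2 \leq \gamma \varepsilon_j$. Any other column contributes at most $t_j^2 + 2 \varepsilon_j \leq \gamma \varepsilon_j$. Hence $\| \bX - \bY \|_\fro^2 \leq \gamma \, \psi_2(\bX)^2$.

For the converse, let $0 \leq a \leq 1$ and
\[
\bX = \begin{bmatrix} 1 & 0 & a \\ 0 & 1/\sqrt{2} & 0 \\ 0 & 1/\sqrt{2} & 0 \end{bmatrix}.
\]
The set $\setS^{3,3}_+$ consists of the permutation matrices, over which the maximum of $\langle \bX, \cdot \rangle$ is $1 + 1/\sqrt{2}$. Therefore $\dist(\bX, \setS^{3,3}_+)^2 = 3 - \sqrt{2} + a^2$, whereas $\psi_2(\bX)^2 = (1-a)^2 + a^2$.

\subsection{Relationship of the Proofs with Prior Work}

The form of the three bounds, including the penalties $\psi_p$ and the identity \eqref{eq:q}, is due to Liu {\em et al.} \cite{part2}. When $r = 1$ we have $\bG = \bX$, and the proof of Theorem~\ref{thm:sam} is essentially the argument for selection vectors in \cite{part1}. Discarding an excess and then filling the deficit is a familiar way to round; Altschuler, Weed and Rigollet \cite[Algorithm 2]{awr} use it for the transportation polytope. Completing a partial assignment with positions of zero weight is likewise standard. What we add is the choice of margins as the weights. They are small enough that the columns do not compete for rows, and large enough that $\langle \bG, \bX \rangle \geq m - q(\bX)$.

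For NSOMs, keeping a largest entry of each row and normalizing the columns is the rounding procedure of Jiang, Meng, Wen and Chen \cite{jiang}. It is also used by Chen, He and Zhang \cite{chen} and in \cite{part2}. The two estimates that open the proof of Theorem~\ref{thm:nsom}, on $\sum_j t_j^2$ and on $1 - b_j$, appear in \cite{part2} as well. The difference lies in the treatment of empty columns. In \cite{jiang,part2}, a single empty column causes the rounded matrix to be given up for a diameter estimate, and this is the source of the factor $\sqrt{r}$. Here each empty column is filled by moving one row, at a bounded cost.

\end{document}
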